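# Counting Causal Explanations: Sharp Bounds on the Pieces of an Identified Set under Graded Instrument Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budget constraints relax the instrumental variable assumptions by stating, for each of several thresholds, how many instruments may exceed it. The identified set of causal effects can then break into pieces, each with its own account of which instruments fail. We determine how many pieces there can be. Let $S$ be the number of exceedances allowed, summed over thresholds. For a scalar effect the maximum is exactly $1+S$ for every budget, so $n$ instruments can produce $1+\binom n2$ separate intervals. For $d$ causal parameters we find the maximum for every budget up to a factor depending only on $d$. With a fixed number of budgets proportional to $n$, it is $(1+o(1))S^d/d!$. The upper bounds come from a sharp extension of the skew Bollobás inequality to chains of sets, and they also cover confidence sets. Finally, inflating the thresholds by a factor $1+\varepsilon$ merges the pieces into $O_d((n/\varepsilon)^d)$ groups, however many thresholds there are.

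## 1 INTRODUCTION

An instrumental variable (IV) reveals the effect of a treatment despite hidden confounding, provided that it is related to the outcome only through the treatment. Analysts often have many candidate IVs and cannot vouch for any particular one. In linear models with one treatment, a valid majority still identifies the effect (Kang et al., 2016). Without such a condition, several effects may fit the data.

Penn et al. (2025) address this situation with *budget constraints*. A user might assert that at least 10 of 100 candidates are almost valid, at least 40 are at worst mildly invalid, and at least 90 are at worst moderately invalid. Their method, `budgetIV`, returns all effects compatible with these assertions. The set can be disconnected. Different pieces require different assignments of instruments to grades, so they can be handed to an expert as competing explanations.

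How many explanations might that expert have to examine? Penn et al. study the number of solutions under a single threshold equal to zero. We know of no corresponding study of several thresholds, which are the distinctive feature of their framework. The answer is not apparent from the definition. There can be $n!$ assignments of $n$ instruments, yet the whole problem has only $O(nd)$ real parameters, and all instruments share the same thresholds.

We show that the count is governed by the *slack* of the budgets, meaning the number of instruments allowed to exceed each threshold. We prove an upper bound for all budgets and all dimensions. For scalar effects, a single trigonometric configuration attains it for every budget. For any fixed number of parameters the bound has the right order, uniformly over budgets, and for proportional budgets it has the right leading constant. In particular, grading raises the worst case from order $n^d$ to order $n^{2d}$. We also show that the additional pieces merge under a fixed relative inflation of the thresholds.

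Sect. 2 fixes notation and Sect. 3 states the counts. Sect. 4 treats confidence sets and imprecise thresholds, and Sect. 5 gives examples. Earlier work and remaining questions are in Sects. 6 and 7. Proofs are collected in the appendix.

## 2 PROBLEM SETUP

We use the model of Penn et al. (2025). There are candidate instruments $Z=(Z_1,\dots,Z_n)$, treatments $X$, and an outcome
$$Y=\theta^*\cdot\Phi(X)+g_y(Z,\epsilon_y),$$
where $\Phi$ is known and $\theta^*\in\mathbb R^d$. Define the *residuals*
$$h_i(\theta)=\operatorname{Cov}(Y,Z_i)-\theta\cdot\operatorname{Cov}(\Phi(X),Z_i).$$
Then $h_i(\theta^*)=\operatorname{Cov}(g_y,Z_i)$, which is zero for a valid IV.

Every affine map $h(\theta)=\beta_y-\beta_\Phi^\top\theta$ arises from such a model. Take $Z,\epsilon_x,\epsilon_y$ independent and standard Gaussian, $\Phi(X)=X=\beta_\Phi Z+\epsilon_x$, and $g_y=h(\theta^*)\cdot Z+\epsilon_y$.

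### 2.1 Budgets and Slack

Fix thresholds $0\le\tau_1<\dots<\tau_K$ and integer budgets $0<b_1<\dots<b_K\le n$. The assumption is that, for each level $\ell$, at least $b_\ell$ instruments satisfy $|h_i(\theta^*)|\le\tau_\ell$. With $b_0=0$, write
$$s_\ell=n-b_\ell,\qquad m_\ell=b_\ell-b_{\ell-1},\qquad S=s_1+\dots+s_K.$$
We call $s_\ell$ the *slack* at level $\ell$. The identified set (Penn et al., 2025, Thm. 2) is
$$\mathcal T(\tau,b)=\big\{\theta\in\mathbb R^d:\ \#\{i:|h_i(\theta)|>\tau_\ell\}\le s_\ell\ \text{ for all }\ell\big\}.$$

**Definition 1 (Pieces).** A *piece* is a connected component. For given $n$, let $M_d(b)$ be the largest number of pieces of $\mathcal T(\tau,b)$, over all thresholds $\tau$ and all affine maps $h:\mathbb R^d\to\mathbb R^n$ of any rank.

### 2.2 Assignments as Flags

**Definition 2 (Flags).** A *flag* $V$ is a chain $[n]=V_0\supset V_1\supset\dots\supset V_K$ with $|V_\ell|=s_\ell$. It *imposes* a set $B\subseteq[n]\times[K]$ if $i\notin V_\ell$ for every $(i,\ell)\in B$.

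Here $V_\ell$ lists the instruments excused from threshold $\ell$. Flags correspond to the maximally relaxed assignments of Penn et al. The set $\mathcal T(\tau,b)$ is the union of the polyhedra
$$P_V=\{\theta:|h_i(\theta)|\le\tau_\ell\text{ whenever }i\notin V_\ell\}.$$

Our upper bound is the following number.

**Definition 3 (Flag count).** Let $H_d(b)$ be the sum of the coefficients of $z^0,\dots,z^d$ in
$$\prod_{\ell=1}^K\ \sum_{j=0}^{m_\ell}\binom{s_\ell+j-1}{j}z^j, \tag{1}$$
where a factor with $s_\ell=0$ equals $1$.

Equivalently, take $K$ blocks of variables, with $s_\ell$ variables in block $\ell$. Call a monomial *standard* if its degree in block $\ell$ is at most $m_\ell$ for every $\ell$. Then $H_d(b)$ counts the standard monomials of degree at most $d$. Hence
$$H_1(b)=1+S,\qquad H_d(b)\le\binom{S+d}{d}. \tag{2}$$
At $z=1$, the product (1) equals the number of flags.

## 3 THE NUMBER OF PIECES

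### 3.1 An Upper Bound for All Budgets

Order the pieces by distance from the origin. By Helly's theorem, the closest point of each piece is determined by at most $d$ constraints, and the closest point of every earlier piece violates one of them. This leads to an extremal problem about flags, which we solve exactly.

**Theorem 1 (Flag inequality).** Let $V^1,\dots,V^t$ be flags, and let $B^1,\dots,B^t\subseteq[n]\times[K]$ have size at most $d$. Suppose that $V^p$ imposes $B^p$ for every $p$, and that $V^q$ does not impose $B^p$ when $q<p$. Then $t\le H_d(b)$. Equality is attained for every $n$, $b$ and $d$.

For $K=1$ and $b_1\ge d$, this is the skew Bollobás inequality (Frankl, 1982; Kalai, 1984). Applying that inequality without regard to the nesting gives only $\binom{S+d}d$, which can have the wrong order (Sect. 5).

**Theorem 2 (Upper bound).** Let $\Theta$ and $C_{i,1}\subseteq\dots\subseteq C_{i,K}$, for $i\in[n]$, be closed convex subsets of $\mathbb R^d$. Then
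$$\big\{\theta\in\Theta:\ \#\{i:\theta\notin C_{i,\ell}\}\le s_\ell\ \text{ for all }\ell\big\}$$
has at most $H_d(b)$ pieces. In particular, $M_d(b)\le H_d(b)$.

No general position is assumed. The set $\Theta$ can carry convex background knowledge, such as monotonicity of the dose response.

An average treatment effect (ATE) has the form $c\cdot\theta$, with $c=\Phi(x)-\Phi(x_0)$. The general version of `budgetIV` bounds it by solving linear programs for each flag in turn. These programs have few distinct answers.

**Corollary 2.1 (Distinct ATE bounds).** For each $c\in\mathbb R^d$, the quantity $\inf_{\theta\in P_V}c\cdot\theta$ takes at most $H_d(b)$ values over the flags with $P_V\ne\emptyset$. So does the supremum.

### 3.2 Scalar Effects

**Theorem 3 (Exact count for $d=1$).** For every $n$ and every budget,
$$M_1(b)=1+S.$$
The maximum is attained by
$$h_i(\theta)=\frac{\cos i\delta-\theta}{\sin i\delta},\qquad \tau_\ell=(1-\eta)\tan\frac{b_\ell\,\delta}{2},$$
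for all but countably many $\delta\in\big(\frac{\pi}{n+1},\frac\pi n\big)$ and all sufficiently small $\eta>0$. It is also attained by all affine maps sufficiently close to this one.

The same covariances are thus extremal for all budgets. The reason is that, for $i<j$, the graphs of $|h_i|$ and $|h_j|$ cross between their zeros at height $\tan((j-i)\delta/2)$. This height depends only on $j-i$, so a single threshold placed just below it opens many gaps at once. Gaps belonging to different thresholds fall in different places.

### 3.3 Several Causal Parameters

For $u\ge1$, let $S_u$ be the total slack of the budgets that demand at least $u$ instruments:
$$S_u=\sum_{\ell:\,b_\ell\ge u}s_\ell.$$

**Theorem 4 (Order for every budget).** For all $n$, $b$ and $d$,
$$(8d^4)^{-d}\prod_{u=1}^d(1+S_u)\ \le\ M_d(b)\ \le\ H_d(b)\ \le\ \prod_{u=1}^d(1+S_u).$$
If $d$ divides $n$ and every $b_\ell$, then also
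$$(1+S/d)^d\le M_d(b)\le e^d(1+S/d)^d.$$

When $b_1\ge d$, the order is simply $(1+S)^d$. If the budgets are stated as fixed percentages, the leading constant can be found too.

**Theorem 5 (Proportional budgets).** Fix $d$ and $K$. Let $n\to\infty$ with $b_\ell/n\to p_\ell$, where $0<p_1<\dots<p_K\le1$ and $p_1<1$. Then
$$M_d(b)=(1+o(1))\,\frac{S^d}{d!}.$$

### 3.4 Listing the Pieces

A standard arrangement argument shows that the pieces can be found without visiting the flags. Consider all consistent systems of at most $d$ equations of the form $h_i(\theta)=\pm\tau_\ell$. Call the minimum-norm solution of such a system a *candidate* if it lies in $\mathcal T(\tau,b)$. Join two candidates if the coordinatewise maximum of their absolute residuals satisfies the budgets.

**Proposition 1 (Enumeration).** This graph has at most $(2nK+1)^d$ vertices, and its components correspond bijectively to the pieces. The range of an ATE over a bounded piece has its endpoints at candidates in that piece.

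The pieces can therefore be listed in polynomial time for each fixed $d$. Unless $\mathrm P=\mathrm{NP}$, NP-hardness of finding a feasible effect, which Penn et al. associate with $d>1$, requires $d$ to grow.

## 4 INFERENCE

The confidence set of Penn et al. uses estimated residuals $\hat h_i$ and replaces $\tau_\ell$ by $\tau_\ell+\Delta_i$, where $\Delta_i$ is a margin for sampling error. Thm. 2 applies with
$$C_{i,\ell}=\{\theta:|\hat h_i(\theta)|\le\tau_\ell+\Delta_i\}.$$
So the confidence set has at most $H_d(b)$ pieces in every sample.

Conversely, take the configuration of Thm. 3, and suppose that $\hat h\to h$ and $\Delta_i\to0$ in probability. By Lemma 2 in the appendix, the confidence set has exactly $1+S$ pieces with probability tending to one.

Thresholds are themselves rarely known precisely. It is therefore useful to ask how many pieces stay apart when the thresholds are loosened.

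**Theorem 6 (Pieces that stay apart).** For every affine $h$ and $\varepsilon\in(0,1]$, there is a set of at most
$$(d+1)\,(8dn/\varepsilon)^d$$
points with the following property. For all $K$, $\tau$ and $b$, every piece of $\mathcal T((1+\varepsilon)\tau,b)$ that meets $\mathcal T(\tau,b)$ contains one of these points.

One list of effects thus represents all explanations under all budgets, up to relative error $\varepsilon$ in the thresholds.

The exponent of $n$ cannot be lowered. Let the hyperplanes $h_i=0$ be in general position, and let some budget equal $d$. Make the thresholds tiny up to that level and huge afterwards. Then the $\binom nd$ vertices of the arrangement are feasible and remain in different pieces after inflation.

## 5 EXAMPLES

**More explanations than instruments.** Take $h(\theta)=(-10-\theta,\,-\theta,\,10-\theta)$, $b=(1,2)$ and $\tau=(4,9)$. Then
$$\mathcal T=[-9,-6]\cup[-4,-1]\cup[1,4]\cup[6,9].$$
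Three instruments give $1+S=4$ pieces.

**The finest grading.** Let $b=(1,2,\dots,n)$. The product (1) becomes $\prod_{j<n}(1+jz)$, so
$$H_d(b)=\sum_{j\le d}c(n,n-j),$$
where $c(\cdot,\cdot)$ denotes the unsigned Stirling numbers of the first kind. With $n=100$ and $d=1$ there can be 4,951 pieces, against at most 100 for any single threshold. With $n=10$ and $d=2$, the 3,628,800 flags give at most 916 distinct lower bounds on an ATE. For fixed $d$, Thm. 4 gives $M_d(b)\asymp n^{2d}$.

**Nesting changes the order.** Let $b=(1,n-1)$ and $d\le n-2$. Then $H_d(b)=nd+1$, although $\binom{S+d}{d}=\binom{n+d}d$ has order $n^d$.

**Every assignment can be a separate piece.** Let $b_K=n$ and $d=n-1$, and let $h$ parametrize the hyperplane $\sum_i h_i=\sum_\ell m_\ell\tau_\ell$. On $P_V$, every residual must equal its assigned threshold. So the $P_V$ are distinct points, and $M_d(b)=H_d(b)$ is the number of flags.

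**The upper bound is not always attained.** Let $n=3$, $b=(1,2)$ and $d=2$. There are six flags, and $H_2(b)=6$. If two residuals have independent gradients, their common zero lies in two of the $P_V$. Otherwise the problem is one-dimensional. In either case there are at most five pieces.

## 6 RELATED WORK

Work on invalid IVs has mostly sought conditions for a unique solution. These include the majority and plurality rules (Kang et al., 2016; Guo et al., 2018) and their extensions to several treatments (Liang et al., 2022; Mei et al., 2026). Thm. 3 of Penn et al. (2025) concerns the number of solutions when $K=1$ and $\tau_1=0$. Their scalar algorithm sorts $2nK$ breakpoints and so implies an $O(nK)$ bound on the number of pieces. Our Thm. 3 gives the exact value, and shows that output of order $nK$ can occur whenever $b_K\le n/2$.

Counts for one threshold are classical in other language. Clarkson (1993) bounds the local minima of levels in a hyperplane arrangement, Matoušek (1995) studies optimization with few violated constraints, and Krivulin (1992) counts the local minima of least median of squares. We claim no novelty for $K=1$. A graded budget is a first-order stochastic dominance constraint on the empirical distribution of the $|h_i|$. Such constraints are studied by Dentcheva and Ruszczyński (2004), but we know of no sharp component counts for them.

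Thm. 1 belongs to the family of set-pair inequalities begun by Bollobás (1965). Alon (1985) treats a ground set split into parts, with separate size bounds in each part. In our setting the parts are linked by inclusion, and $B$ may be distributed freely among them. Combining a convexity argument with a skew inequality follows Alon and Kalai (1985), and encoding sets by polynomials with prescribed roots follows Blokhuis (1990).

Our standard monomials are the standard elementary monomials used for flag varieties (Fomin et al., 1997; Ciocan-Fontanine, 1999). We need a straightening rule that does not increase the number of factors, and we give a direct proof of one. The Stirling sum in Sect. 5 also counts orderings of affine functions (Good and Tideman, 1977). That count does not apply directly to the $|h_i|$, which are only convex.

The configuration in Thm. 3 uses the addition of angles to force many coincidences with few parameters, as do the regular-polygon examples of incidence geometry (see Green and Tao, 2013). Thm. 6 constructs an approximate Pareto set in the sense of Papadimitriou and Yannakakis (2000). Jubran et al. (2019) use a related list of $n^{O(d)}$ candidates that approximate all residuals of a regression simultaneously.

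## 7 DISCUSSION

The slack of a budget tells a user, before any data are seen, how fragmented the answer can be. For a scalar effect, each exceedance allowed at each threshold adds exactly one piece to the worst case.

Our counts are worst cases over both covariances and thresholds, and typical data may give far fewer pieces. The exact value of $M_d(b)$ for $d\ge2$ remains open in general, as does its leading constant for the finest grading. We also do not know the best dependence on $\varepsilon$ in Thm. 6.

## A PROOFS

### A.1 Proof of Thm. 1

For a flag $V$ and $0\le\ell\le K$, put
$$\pi_\ell(x)=\prod_{i\in V_\ell}(x-i)=x^{s_\ell}+\sum_{k=1}^{s_\ell}y_{\ell,k}\,x^{s_\ell-k}.$$
For $\ell\ge1$, the coefficients $y_{\ell,k}$ are functions of the flag, and they form block $\ell$ of our variables. The $y_{0,k}$ are constants.

**Lemma 1 (Straightening).** As a function on flags, every monomial is a linear combination of standard monomials of no greater degree.

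*Proof.* Fix $\ell$ with $s:=s_\ell\ge1$, and let $m=m_\ell$. Write $y_k=y_{\ell,k}$, with $y_0=1$ and $y_k=0$ for $k<0$ or $k>s$. Define row vectors of length $s+m=s_{\ell-1}$ by
$$w=(y_{\ell-1,k})_{k=1}^{s+m},\qquad A_r=(y_{k-r})_{k=1}^{s+m}\quad(0\le r\le m).$$
The quotient $\pi_{\ell-1}/\pi_\ell$ is a monic polynomial of degree $m$, so $w-A_0$ lies in the span of $A_1,\dots,A_m$. Hence, for every set $J$ of $m+1$ columns and every flag,
$$\det(A_0,A_1,\dots,A_m)_J=\det(w,A_1,\dots,A_m)_J. \tag{3}$$

Call a monomial *reduced* if it has at most $m$ factors from block $\ell$, at most one from block $\ell-1$ (none if $\ell=1$), and no others. The right side of (3) is a combination of reduced monomials.

Given $1\le k_0\le\dots\le k_m\le s$, choose the columns $j_c=k_c+c$ for $0\le c\le m$. They are strictly increasing and lie in $[s+m]$. The left side of (3) is
$$\sum_\rho\operatorname{sgn}(\rho)\prod_{c=0}^m y_{j_c-\rho(c)},$$
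where $\rho$ runs over the permutations of $\{0,\dots,m\}$. The identity contributes $y_{k_0}\cdots y_{k_m}$. For any other $\rho$, the rearrangement inequality gives
$$\sum_c(j_c-\rho(c))^2>\sum_ck_c^2.$$
So each other term is zero, or is reduced because it contains $y_0$, or is a product of $m+1$ variables of block $\ell$ with a larger sum of squared indices. By downward induction on that sum, every product of $m+1$ variables of block $\ell$ is a combination of reduced monomials.

Apply this rule to any nonstandard monomial. It does not increase the degree. If variables of block $\ell$ have weight $\ell$, it strictly decreases the total weight. Repeated application therefore terminates. ∎

**Upper bound.** For $|B|\le d$, let
$$f_B(V)=\prod_{(i,\ell)\in B}\pi_\ell(i).$$
This is a polynomial of degree at most $d$ in the variables, and it is nonzero exactly when $V$ imposes $B$. The matrix $(f_{B^p}(V^q))_{p,q}$ is triangular with nonzero diagonal, so the $t$ functions $f_{B^p}$ are linearly independent. By Lemma 1, they lie in a space of dimension at most $H_d(b)$.

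**Equality.** Encode a flag by the word $\sigma$ with $\sigma_i=\min\{\ell:i\notin V_\ell\}$, where $V_{K+1}=\emptyset$. Each letter $\ell\le K$ occurs $m_\ell$ times, and $K+1$ occurs $s_K$ times. Call position $i$ *low* if some earlier letter exceeds $\sigma_i$. Put
$$B(\sigma)=\{(i,\sigma_i):i\text{ is low}\}.$$
The flag $\sigma$ imposes $B(\sigma)$.

List the words with at most $d$ low positions, placing $\sigma'$ before $\sigma$ if $\sigma'_i>\sigma_i$ at the last position $i$ where they differ. In that case the two prefixes of length $i$ contain the same letters, so the letter $\sigma'_i$ occurs in $\sigma$ before position $i$. Thus $i$ is low in $\sigma$, and $\sigma'$ does not impose $B(\sigma)$.

To count the words, start from the letters $K+1$ and insert the letters $K,K-1,\dots,1$ in turn. When the $m_\ell$ copies of $\ell$ are inserted, $s_\ell$ larger letters are present. The low copies are those not placed at the front, and there are $\binom{s_\ell+j-1}{j}$ ways to have $j$ of them. Later insertions do not affect which of these copies are low. So (1) is the generating function for the number of low positions, and the list has length $H_d(b)$. ∎

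### A.2 Proof of Thm. 2 and Cor. 2.1

We use Helly's theorem: if finitely many convex sets in $\mathbb R^d$ have empty intersection, then some $d+1$ or fewer of them do.

Call the set in the theorem $\mathcal T$, and put
$$P_V=\Theta\cap\bigcap_{(i,\ell):\,i\notin V_\ell}C_{i,\ell}.$$
Clearly $P_V\subseteq\mathcal T$. Conversely, for $\theta\in\mathcal T$ the sets $\{i:\theta\notin C_{i,\ell}\}$ are nested. Order the instruments so that all of these sets are initial segments, and let $V_\ell$ consist of the first $s_\ell$ instruments. Then $\theta\in P_V$. So $\mathcal T$ is a finite union of closed convex sets, and it has finitely many pieces, all closed.

Choose a point of minimum Euclidean norm in each piece, and order these points so that $\|\theta^1\|\le\dots\le\|\theta^t\|$. Choose flags with $\theta^p\in P_{V^p}$.

The convex set $O=\{\theta\in\Theta:\|\theta\|<\|\theta^p\|\}$ misses $P_{V^p}$. Apply Helly's theorem to $O$ and the sets $C_{i,\ell}$ with $i\notin V^p_\ell$. The latter all contain $\theta^p$, so a subfamily with empty intersection must include $O$. We obtain a set $B^p$ of size at most $d$, imposed by $V^p$, such that $O$ misses
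$$\Theta\cap\bigcap_{(i,\ell)\in B^p}C_{i,\ell}.$$
Hence $\theta^p$ is the unique point of minimum norm in this closed convex set.

For $q<p$, the point $\theta^q$ is different from $\theta^p$ and has no larger norm. So $\theta^q\notin C_{i,\ell}$ for some $(i,\ell)\in B^p$, and $V^q$ does not impose $B^p$. Thm. 1 gives $t\le H_d(b)$.

For the corollary, let $a_1<\dots<a_t$ be the distinct infima, with corresponding flags $V^p$. Repeat the argument with $O=\{\theta:c\cdot\theta<a_p\}$, taking $B^p=\emptyset$ if $a_p=-\infty$. Every flag that imposes the resulting $B^p$ has infimum at least $a_p$, so Thm. 1 applies again. For suprema, replace $c$ by $-c$. ∎

### A.3 Proof of Thm. 3

The next two lemmas are also used in later proofs.

Suppose that positive increasing thresholds are given for a nonempty subset of the levels, which we call *retained*. A point is *strictly feasible* if, at each retained level $\ell$, at least $b_\ell$ residuals satisfy $|h_i|<\tau_\ell$. A *cell* is a bounded open set that contains a strictly feasible point and has none on its boundary.

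**Lemma 2 (Cells give pieces).** If there are $t$ disjoint cells, then for suitable thresholds at all levels, $\mathcal T(\tau,b)$ has at least $t$ pieces. This remains true under small changes to $h$ and small instrument-specific changes to the thresholds.

*Proof.* Choose a strictly feasible point in each cell. Multiply the retained thresholds by $1-\eta$, with $\eta>0$ so small that these points stay strictly feasible. Give each omitted level a threshold just below that of the next retained level, or a very large threshold if there is none. This can be done so that the thresholds increase and the chosen points satisfy every budget with strict inequalities.

At any boundary point of a cell, there is a retained level $\ell$ at which the $b_\ell$-th smallest absolute residual exceeds the new threshold by at least $\eta\tau_\ell$. The boundaries are compact, so they stay infeasible under small perturbations, while the chosen points stay feasible. A connected set that misses the boundaries contains at most one chosen point. ∎

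**Lemma 3 (Rulers).** Let $1\le k_1<\dots<k_r\le N$. There are affine functions $g_1,\dots,g_N$ on $\mathbb R$, thresholds $0<\tau_1<\dots<\tau_r$, and a finite set of points, called *walls*, with the following properties. Write $\nu_j(x)=\#\{i:|g_i(x)|<\tau_j\}$.

1. For all $j$ and $x$, we have $\nu_j(x)\le k_j$.
2. At each wall, $\nu_j<k_j$ for some $j$.
3. There are $1+\sum_j(N-k_j)$ open intervals between consecutive walls. Each contains a point where $\nu_j=k_j$ for all $j$.

*Proof.* Take $\delta\in(\frac\pi{N+1},\frac\pi N)$ and set
$$g_i(x)=\frac{\cos i\delta-x}{\sin i\delta},\qquad\tau_j=\tan\frac{k_j\delta}2.$$
The multiples of $\delta$ in $(0,\pi)$ are exactly $\delta,\dots,N\delta$.

Fix $j$, and write $k=k_j$ and $\psi=k\delta/2\in(0,\pi/2)$. For $\phi\in(0,\pi)$, the inequality $|\cos\phi-x|<\tan\psi\sin\phi$ is equivalent to
$$\cos(\phi+\psi)<x\cos\psi<\cos(\phi-\psi). \tag{4}$$
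This has no solutions if $|x\cos\psi|\ge1$. Otherwise put $\omega=\arccos(x\cos\psi)$. Then (4) is equivalent to
$$|\phi-\omega|<\psi\qquad\text{and}\qquad\psi-\omega<\phi<2\pi-\omega-\psi. \tag{5}$$
An open interval of length $2\psi=k\delta$ contains $k$ multiples of $\delta$, unless its endpoints are multiples, in which case it contains $k-1$. This proves property 1.

Now let $|x|<1$. Then $\psi<\omega<\pi-\psi$, so the second condition in (5) is automatic and $[\omega-\psi,\omega+\psi]\subset(0,\pi)$. Therefore $\nu_j(x)=k$, except when the endpoints of this interval are $i\delta$ and $i'\delta$ with $1\le i<i'=i+k\le N$. These $N-k$ exceptions occur at
$$x_{ii'}=\frac{\cos((i+i')\delta/2)}{\cos((i'-i)\delta/2)}=\frac{1-q_{ii'}}{1+q_{ii'}},\qquad q_{ii'}=\tan\frac{i\delta}2\,\tan\frac{i'\delta}2.$$
All of them lie in $(-1,1)$, since $q_{ii'}>0$.

Distinct pairs $i<i'$ give distinct meromorphic functions $q_{ii'}(\delta)$. Indeed, the smallest positive pole is $\pi/i'$, which determines $i'$, and the function then determines $i$. So for all but countably many $\delta$, the points $x_{ii'}$ are distinct.

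As walls, take the $x_{ii'}$ with $i'-i\in\{k_1,\dots,k_r\}$, together with $\pm1/\cos(N\delta/2)$. At these last two points every $\nu_j$ is zero. Each interval between consecutive walls meets $(-1,1)$, so properties 2 and 3 follow. ∎

To prove Thm. 3, apply Lemma 3 with $N=n$ and $k_\ell=b_\ell$. This gives $1+S$ disjoint cells. Lemma 2, whose proof produces the stated thresholds, gives at least $1+S$ pieces for $h$ and for all nearby maps. Thm. 2 and (2) give the matching upper bound. ∎

### A.4 Proof of Thm. 4

**Upper bound.** List the factors of a standard monomial in nondecreasing order of block. If the $u$-th factor lies in block $\ell$, then $u\le m_1+\dots+m_\ell=b_\ell$. So that factor has at most $S_u$ possible values, and
$$H_d(b)\le\sum_{j=0}^d\prod_{u=1}^jS_u\le\prod_{u=1}^d(1+S_u).$$

**Products of rulers.** Put a copy of the ruler from Lemma 3 on each of $d'$ coordinates. The walls bound $(1+\sum_j(N-k_j))^{d'}$ open boxes. Everywhere, at least $d'(N-k_j)$ absolute residuals are $\ge\tau_j$. Each box contains a point where equality holds for all $j$. At each boundary point of a box, the inequality is strict for some $j$.

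If $d$ divides $n$ and all $b_\ell$, take $d'=d$, $N=n/d$ and $k_\ell=b_\ell/d$. The boxes are cells, so $M_d(b)\ge(1+S/d)^d$. The corresponding upper bound follows from (2), since $\binom{S+d}d\le e^d(1+S/d)^d$.

**Budgets of size at least $d$.** For general $b$, let
$$T=S_d,\qquad Q=\frac{1+T}{2d^2},$$
and fix $1\le d'\le d$. Among the slacks with $b_\ell\ge d$, those in some residue class $\rho\in\{0,\dots,d'-1\}$ modulo $d'$ sum to at least $T/d'$. Write the members of this class that exceed $\rho$ as $\rho+d'\sigma_j$, where $\sigma_1>\dots>\sigma_r\ge1$, and retain these levels. The slacks are distinct, so $T/d'\le\rho+2d'\sum_j\sigma_j$. Hence
$$1+\sum_j\sigma_j\ge Q.$$

If $r\ge1$, form the product of $d'$ rulers with $N=\sigma_1+1$ and $k_j=N-\sigma_j$. Add $\rho$ constant residuals above all thresholds, and call the resulting system $E_{d'}$. It has at least $Q^{d'}$ boxes. The minimum number of its absolute residuals that are $\ge\tau_j$ equals the retained slack $\rho+d'\sigma_j$. It uses
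$$\rho+d'\sigma_1+d'\le\min(n,\,T+d)$$
instruments.

Pad $E_d$ with zero residuals to reach $n$ instruments. Its boxes are then cells, so $M_d(b)\ge Q^d$. If $r=0$, then $Q\le1$ and this bound is trivial.

**Budgets smaller than $d$.** Let $a$ be the largest budget below $d$, or $0$ if there is none. Then
$$S_u=T\quad(a<u\le d),\qquad S_u\le T+an\quad(u\le a).$$
If $a=0$ or $n<4(T+d)$, then $1+S_u\le4d^2(1+T)=8d^4Q$ for all $u\le d$. The bound $M_d(b)\ge Q^d$ finishes this case.

Otherwise let $d'=d-a$. Replace each residual $g$ of $E_{d'}$ by the two residuals $A+g$ and $A-g$, and each threshold $\tau_j$ by $A+\tau_j$. For large $A$, all the new residuals exceed $A/2$ on the closed boxes. Exactly one member of a pair reaches $A+\tau_j$ when $|g|\ge\tau_j$, and neither does otherwise. So the number of residuals reaching each threshold is unchanged. This uses at most $2(T+d)\le n/2$ instruments.

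On each of the other $a$ coordinates, put a ruler with $N'=\lfloor n/(2a)\rfloor$ functions and the single count $k_1=1$. It has $N'$ intervals and one threshold $\tau'$. Increase $A$ until $\tau'$, and the absolute values of these functions between their outer walls, are below $A/2$. Pad with residuals equal to $A/2$ to reach $n$ instruments.

Retain also the budget $a$, with threshold $\tau'$. On the closed product boxes, only the $a$ new rulers have residuals below $\tau'$, and only the pairs can reach $A+\tau_j$. Thus the product boxes are cells, and
$$M_d(b)\ge (N')^aQ^{d-a}.$$
If $r=0$, leave out $E_{d'}$ and work in $\mathbb R^a$. The same bound holds, because $Q\le1$ and unused coordinates do not change the number of pieces.

Finally, $N'\ge n/(4d)$. Hence $1+S_u\le dn\le4d^2N'$ for $u\le a$, while $1+S_u=2d^2Q$ for $a<u\le d$. The lower bound follows. ∎

### A.5 Proof of Thm. 5

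The upper bound follows from Thm. 2 and (2). For the lower bound, we arrange almost $S$ infeasible hyperplanes so that almost every $d$ of them meet inside a region that is otherwise feasible.

If $p_K=1$, omit the last level using Lemma 2. This changes $S\asymp n$ by $o(n)$. So assume $p_K<1$, and put $m_{K+1}=s_K$. There is $\mu>0$ such that $m_j\ge\mu n$ for all $j\le K+1$ and all large $n$. Also
$$S=\sum_{r=1}^K r\,m_{r+1}. \tag{6}$$
Say that a residual has *class* $j$ if its absolute value lies in $[\tau_{j-1},\tau_j)$, where $\tau_0=0$ and $\tau_{K+1}=\infty$.

**Constants.** Fix $\varepsilon\in(0,1)$, an integer $G\ge d$, and vectors $u_1,\dots,u_G\in\mathbb R^d$ of which any $d$ are independent. Choose $R\ge2$ so that the convex set
$$\Omega=\{\theta:|u_g\cdot\theta|\le R\text{ for all }g\}$$
contains every point at which $d$ of the numbers $|u_g\cdot\theta|$ are at most $2$. Choose integers $L\ge2/(\varepsilon\mu)$ and $\Lambda\ge4L(R+2)$, and set $\tau_j=\Lambda^j$ for $j\in[K]$. None of these choices depends on $n$.

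**A unit of type $r\in[K]$.** Let $|x|\le R+1$ and $\xi=4L\tau_rx$. Take the $L^r$ *steep* functions
$$\xi-2\sum_{j\le r}a_j\tau_j,\qquad a\in[L]^r.$$
Every number $\sum_{j\le r}e_j\tau_j$ with digits $1\le e_j\le2L+1$ lies in $(0,4L\tau_r)$. So the steep functions have absolute value below $4L(R+2)\tau_r\le\tau_{r+1}$.

Fix $j\le r$ and all coordinates of $a$ except $a_j$, and put $c=2\sum_{j'\ne j}a_{j'}\tau_{j'}$. The corresponding $L$ steep functions have absolute value below $\tau_j$ on $L$ consecutive open intervals. The endpoints of these intervals, which we call *walls*, are
$$\xi=c+(2i+1)\tau_j,\qquad 0\le i\le L.$$
For each such choice, add the two *shallow* functions
$$\tau_j+\kappa(\xi-c-\tau_j),\qquad \tau_j-\kappa\big(\xi-c-(2L+1)\tau_j\big).$$
Here $\kappa>0$ is so small that they stay in $(\tau_j/2,2\tau_j)$. Among these $L+2$ functions, exactly one has absolute value below $\tau_j$, except at the $L+1$ walls, where none does.

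There are $L^{r-1}$ such groups for each $j\le r$, and together they contain every steep function once. Shallow functions of lower levels are always below $\tau_j$, and those of higher levels never are. So the number of functions in the unit with absolute value below $\tau_j$ is $(2j-1)L^{r-1}$, except at the walls of level $j$, where it is smaller. For $j>r$, all $L^r+2rL^{r-1}$ functions have absolute value below $\tau_j$.

Away from its walls, the unit therefore has
$$w_r:=(L+1)L^{r-1}$$
functions of class $r+1$, at most $2w_r/L$ of each lower class, and none of any higher class.

The base-$\Lambda$ expansion of a wall has exactly one odd digit, whose position is $j$. Since expansions are unique, the unit has exactly $rw_r$ distinct walls. All lie in $0<x<1$.

**Assembling the units.** For each $g\in[G]$ and $r\in[K]$, take
$$\left\lfloor\frac{(1-\varepsilon)m_{r+1}}{Gw_r}\right\rfloor$$
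units of type $r$. Evaluate each at $x=u_g\cdot\theta-\zeta$, with its own shift $\zeta\in(0,1)$. The walls become hyperplanes on which $u_g\cdot\theta\in(0,2)$.

At points of $\Omega$ on no wall, the number of functions of class $j$ is constant and at most
$$(1-\varepsilon)m_j+2n/L\le m_j.$$
Add constant residuals to bring this number to $m_j$ for every $j\le K+1$. There are now $n$ instruments, and a point of $\Omega$ is strictly feasible exactly when it lies on no wall.

**Counting cells.** By (6), each direction has $W=(1-\varepsilon)S/G-O(1)$ walls. For generic shifts, all walls are distinct and no $d+1$ of them meet. The arrangement then has $\binom GdW^d$ vertices, all in $\Omega$. By convexity, the closure of every bounded region lies in $\Omega$, so every bounded region is a cell.

Fix a generic linear functional. Each vertex is the minimum of this functional on the closure of exactly one region, and different vertices give different regions. Only $O(n^{d-1})$ regions are unbounded, since each of them meets the boundary of a large cube. Lemma 2 now gives
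$$\liminf_{n\to\infty}\frac{M_d(b)}{S^d}\ge(1-\varepsilon)^d\binom Gd G^{-d}.$$
Letting $\varepsilon\to0$ and $G\to\infty$ completes the proof. ∎

### A.6 Proof of Prop. 1

There are at most $2nK$ equations, which gives the bound on the number of candidates. Two candidates are joined exactly when they lie in a common $P_V$, so joined candidates lie in the same piece.

The minimum-norm point of a nonempty polyhedron is the minimum-norm solution of its active equations, and at most $d$ of these equations are needed. Hence every nonempty $P_V\cap P_{V'}$ contains a candidate, including when $V=V'$. In particular, every piece contains a candidate.

The closed sets $P_V$ that make up a piece are linked by chains of nonempty pairwise intersections. Choosing a candidate in each intersection connects any two candidates in that piece.

If the piece is bounded, its sets $P_V$ are polytopes whose vertices are candidates. A linear function attains its extrema at such vertices. ∎

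### A.7 Proof of Thm. 6

We construct a list such that every $\theta$ is joined to a listed point by a path along which
$$|h_i|\le(1+\varepsilon)|h_i(\theta)|\quad\text{for all }i.$$
If $\theta\in\mathcal T(\tau,b)$, such a path lies in $\mathcal T((1+\varepsilon)\tau,b)$, which proves the theorem.

Moving along the kernel of the linear part of $h$ changes no residual. So we may assume that $h$ is injective, reducing $d$ if necessary. If $h$ is constant, one point suffices.

Consider the closed faces of the arrangement of hyperplanes $h_i=0$, for nonconstant $h_i$. They contain no lines, and each $|h_i|$ is affine and nonnegative on each face.

**Moving to a bounded face.** Suppose the current point lies in an unbounded face with recession direction $v$. Each $|h_i|$ is nondecreasing along $v$. Moving along $-v$ therefore increases no absolute residual, and it eventually reaches a proper face. After at most $d$ such moves, we reach a point $\bar\theta$ in a bounded face.

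**Counting chains.** Choose a point $o_F$ in each face $F$, taking the barycenter when $F$ is bounded. By barycentric subdivision,
$$\bar\theta=\sum_{j=0}^d\lambda_j\,o_{F_j}$$
is a convex combination along a chain of faces $F_0\subset\dots\subset F_d$ with $\dim F_j=j$. Some weights may be zero.

There are at most $(2n)^d$ such chains. Indeed, the affine hull of $F_{j-1}$ is cut from that of $F_j$ by one of the hyperplanes, giving at most $n^d$ sequences of hulls. Given the hulls, $F_0$ is determined, and $F_{j-1}$ leaves at most two choices for $F_j$.

**Rounding.** Put $D=\lceil2d/\varepsilon\rceil$ and $a_j=\lfloor D\lambda_j\rfloor$. Then $D-d\le\sum_ja_j\le D$, and so
$$\lambda'_j:=\frac{a_j}{\sum_k a_k}\le\frac{D}{D-d}\,\lambda_j\le(1+\varepsilon)\lambda_j.$$
Let $\theta'=\sum_j\lambda'_jo_{F_j}$. Since each $|h_i|$ is affine and nonnegative on $F_d$, we have $|h_i|\le(1+\varepsilon)|h_i(\bar\theta)|$ on the whole segment from $\bar\theta$ to $\theta'$.

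There are at most $(d+1)(D+1)^d$ possible vectors $a$, and $D+1\le4d/\varepsilon$. Hence at most $(d+1)(8dn/\varepsilon)^d$ points $\theta'$ can occur. ∎
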